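# Inexact Minty solutions and a sharp threshold for computing Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately Nash equilibria can be computed in games whose Minty variational inequality is solvable up to an error $\delta$. The games have a compact convex feasible set and a bounded operator, and a query reveals each player's problem at one strategy profile. As $\delta\to0$, the best accuracy attainable with polynomially many queries is asymptotic to $\delta\log(1/\delta)$ for Lipschitz objectives, to $\frac12\delta\log(1/\delta)$ for smooth objectives, and to $2(1+\frac12+\dots+\frac1m)\delta$ for objectives that are polynomials of degree at most $2m$ in the player's own variables. At any fixed factor above the threshold, a dimension-free number of queries suffices, without monotonicity or convexity. At any fixed factor below it, exponentially many queries in the dimension are necessary, even with two players and with an inexact Minty solution given in advance. When an exact Minty solution exists, the dimension-free query complexity of $\varepsilon$-equilibria for Lipschitz objectives is $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$.

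**Keywords** Nash games · Minty variational inequalities · Inexact solutions · Oracle complexity

**Mathematics Subject Classification** 90C33 · 91A10 · 90C60 · 68Q17

## 1 Introduction

Computing approximate solutions of Nash Equilibrium Problems (NEP) takes exponentially many queries in general (Hirsch et al. 1989; Babichenko 2016; Rubinstein 2016). A standard assumption that restores tractability for smooth convex players is the solvability of the Minty Variational Inequality (MVI). It is weaker than monotonicity, and it allows projection methods to solve the associated Variational Inequality (VI), see e.g. Solodov and Svaiter (1999).

Bigi et al. (2023) studied how inexactness passes between these problems, and found the step from MVI to NEP the hardest. For Lipschitz operators and convex players, their route through the VI turns an error $\delta$ into one of order $\sqrt\delta$. For objectives that are quadratic in each player's variables, they obtain $2\delta$ directly and without convexity. Such relations do not by themselves give algorithms, since finding an inexact Minty solution can take exponentially many evaluations even if an exact one exists (Anagnostides et al. 2025, Proposition 1.15). Nor do they exclude that some other point, easy to compute, is a much better equilibrium. We therefore ask: *if the MVI is solvable up to an error $\delta$, how good an equilibrium can be computed?*

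The closest result we know is due to Anagnostides et al. (2025, Theorem 1.7). For Lipschitz operators, their polynomial-time method either solves the VI up to $\varepsilon$ or certifies that the MVI is violated by order $\varepsilon^2$. For smooth convex players this yields equilibria with error of order $\sqrt\delta$. Soleymani et al. (2026) treat set-valued problems with a Minty solution, using a resolvent oracle.

We answer the question for three classes of games, including the leading constant. With the problem data normalized to one, the thresholds as $\delta\to0$ are the following.

| Objectives, in the player's own variables | Threshold |
|---|---|
| Lipschitz (convex or continuously differentiable) | $\delta\log(1/\delta)$ |
| Lipschitz gradient | $\frac12\delta\log(1/\delta)$ |
| Polynomial of degree at most $2m$ | $2(1+\frac12+\dots+\frac1m)\,\delta$ |

Fix $\gamma\in(0,1)$. In dimension $n$, an error of $1+\gamma$ times the threshold is reached with $O(\min\{\delta^{-2},n\log(1/\delta)\})$ queries (Theorem 3.2). For small $\delta$, an error of $1-\gamma$ times the threshold requires $e^{\Omega(n)}$ queries (Theorem 3.4). The hard games have two players, who are convex in the first two rows and in the quadratic case. Thus the factor 2 of Bigi et al. (2023) is exactly where quadratic games become intractable. The logarithm also survives when $\delta=0$, where it appears in the optimal query count (Theorem 2.2).

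Several ingredients are borrowed. Cutting with the operator at an auxiliary point is the idea of Solodov and Svaiter (1999) and Anagnostides et al. (2025); here that point is chosen on a profitable unilateral deviation. The hard fixed-point problem follows Hirsch et al. (1989) and Rubinstein (2016), and encoding it by imitation follows McLennan and Tourky (2010). Chains of hidden directions come from Nemirovski and Yudin (1983) and Woodworth and Srebro (2017). The main new step is Lemma 3.6, which embeds any fixed-point problem into a game with an inexact Minty solution while losing nothing in the leading constant.

Section 2 introduces the problems and states the results for exact Minty solutions. Section 3 treats the inexact case and contains the proofs.

## 2 The exact case

Let $X\subseteq\mathbb R^n$ be compact and convex, with nonempty interior and diameter at most $D$. Write $x=(x^1,\dots,x^N)$. Player $\nu$ minimizes $\theta_\nu$ over the slice
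$$X_\nu(x)\triangleq\{y\in X:\ y^{-\nu}=x^{-\nu}\}.$$
A product set $X$ gives a standard game, and a general $X$ gives a jointly convex generalized one.

We assume throughout that, on each slice, $\theta_\nu$ is either convex or continuously differentiable. Accordingly, $F_\nu(y)$ is a subgradient or the gradient with respect to $y^\nu$. The operator $F=[F_\nu]_{\nu=1}^N$ satisfies $\|F\|\le G$ on $X$. No regularity in the rivals' variables is assumed. The two problems are
$$\text{find }\bar x\in X:\quad F(y)^T(y-\bar x)\ge-\delta\quad\forall y\in X,\tag{$\delta$-MVI}$$
$$\text{find }\bar x\in X:\quad \theta_\nu(\bar x)\le\theta_\nu(y)+\varepsilon\quad\forall y\in X_\nu(\bar x),\ \nu=1,\dots,N.\tag{$\varepsilon$-NEP}$$
Solutions of the latter are called $\varepsilon$-equilibria. The exact problems (MVI) and (NEP) correspond to $\delta=0$ and $\varepsilon=0$.

A *query* at $x\in X$ returns the restrictions of $\theta_\nu$ and $F_\nu$ to $X_\nu(x)$, for all $\nu$. It thus provides the objective values, $F(x)$ and all best responses, so our lower bounds cover both first-order and best-response methods. A randomized algorithm must succeed with probability at least $1/2$ on every game under consideration.

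The first relation is known for optimization problems (Crespi et al. 2004). It follows from Proposition 3.1 by letting $\delta\to0$.

**Proposition 2.1** (NEP $\longleftarrow$ MVI) *Every solution to (MVI) is a solution to (NEP).*

**Theorem 2.2** *Consider games for which (MVI) is solvable.*

*(i) For $0<\varepsilon\le GD/2$, a deterministic algorithm finds an $\varepsilon$-equilibrium with*
$$O\Big(\min\Big\{\frac{G^2D^2}{\varepsilon^2}\log^2\frac{GD}\varepsilon,\ n\log\frac{GD}{\varepsilon}\Big\}\Big)$$
*queries.*

*(ii) Let $G=D=1$, let $\varepsilon$ be small enough and let $n\ge\varepsilon^{-6}$. Every randomized algorithm needs $\Omega(\varepsilon^{-2}\log^2(1/\varepsilon))$ queries, even for two convex players with continuous objectives and a product set $X$.*

Both parts rely on the inexact case and are proved at the end of the next section.

## 3 The inexact case

Let $\log_+=\max\{0,\log\}$ and $H_m=1+\frac12+\dots+\frac1m$. We consider three classes of games, each with its own modulus $\omega$.

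- Class $\mathcal B$ contains all the games of Sect. 2, and $\omega(\delta)=\delta\big(1+\log_+(GD/\delta)\big)$.
- In class $\mathcal S$, each $F_\nu$ is $L$-Lipschitz on the slices of player $\nu$, and $\omega(\delta)=\frac\delta2\big(3+\log_+(LD^2/\delta)\big)$.
- In class $\mathcal P_m$, each $\theta_\nu$ is a polynomial of degree at most $2m$ on these slices, $F_\nu$ is its gradient, and $\omega(\delta)=2H_m\delta$.

In all cases $\omega((1+\gamma)\delta)\le(1+\gamma)\omega(\delta)$ for $\gamma>0$.

We begin with an elementary pointwise relation. For $\mathcal P_1$ it is Proposition 3.6 of Bigi et al. (2023).

**Proposition 3.1** ($\omega(\delta)$-NEP $\longleftarrow$ $\delta$-MVI) *Let $\delta>0$, $x\in X$, $y\in X_\nu(x)$ and $y_t=x+t(y-x)$. If $F(y_t)^T(x-y_t)\le\delta$ for all $t\in(0,1]$, then $\theta_\nu(x)-\theta_\nu(y)\le\omega(\delta)$. In particular, every solution to ($\delta$-MVI) is an $\omega(\delta)$-equilibrium.*

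*Proof* Let $g(t)=F(y_t)^T(x-y)$. Then $\theta_\nu(x)-\theta_\nu(y)=\int_0^1g$, and the assumption reads $g(t)\le\delta/t$.

In class $\mathcal B$, take $t_0=\min\{1,\delta/(GD)\}$. As $g\le GD$, we have $\int_0^{t_0}g\le\delta$. In class $\mathcal S$, take $t_0=\min\{1,(\delta/(LD^2))^{1/2}\}$. As $g$ is $LD^2$-Lipschitz,
$$\int_0^{t_0}g\le t_0g(t_0)+LD^2t_0^2/2\le 3\delta/2.$$
In both cases, adding $\int_{t_0}^1g\le\delta\log(1/t_0)$ gives the claim.

In class $\mathcal P_m$, let $P_k$ be the Legendre polynomials on $[0,1]$, normalized by $P_k(0)=1$. The Gauss rule has the zeros $t_i\in(0,1)$ of $P_m$ as nodes, has positive weights $w_i$, and is exact up to degree $2m-1$ (Szegő 1975). Hence $\int_0^1g\le\delta\sum_iw_i/t_i$. Moreover,
$$\sum_i\frac{w_i}{t_i}=\int_0^1\frac{1-P_m(t)^2}{t}\,dt=\int_0^1\frac{1-P_m(t)}{t}\,dt=2H_m.\tag{1}$$
The first equality is the Gauss rule again. The second holds because $P_m$ is orthogonal to $(1-P_m)/t$. The third follows by integrating the Christoffel–Darboux identity $(P_{k-1}-P_k)/t=\frac2k\sum_{j<k}(2j+1)P_j$ and summing over $k\le m$. □

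Proposition 3.1 uses the Minty inequality only on the slices through $x$, which one query reveals. This lets us attain its accuracy without ever finding a Minty solution.

**Theorem 3.2** *Let $\delta\ge0$ and $\sigma>0$, and assume that ($\delta$-MVI) is solvable. A deterministic algorithm finds an $\omega(\delta+\sigma)$-equilibrium with at most*
$$1+2\min\big\{(GD/\sigma)^2,\ 3n\log_+(GD/\sigma)\big\}$$
*queries. For $\delta>0$ and $\sigma=\gamma\delta$, the output is a $(1+\gamma)\omega(\delta)$-equilibrium.*

*Proof* Let $\bar x$ solve ($\delta$-MVI). Query the current point $x_k$, and stop if it is an $\omega(\delta+\sigma)$-equilibrium. Otherwise, by Proposition 3.1, some slice through $x_k$ contains a point $y_k$ with $F(y_k)^T(x_k-y_k)>\delta+\sigma$. For $y_k\in X_\nu(x_k)$ this condition involves only $F_\nu$, so such a point can be read off the answer. A second query gives the whole vector $F(y_k)$. Adding $F(y_k)^T(y_k-\bar x)\ge-\delta$, we obtain
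$$F(y_k)^T(x_k-\bar x)\ge\sigma.\tag{2}$$

One possible update is $x_{k+1}=P_X(x_k-\sigma G^{-2}F(y_k))$, with $P_X$ the projection onto $X$. By (2), $\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\sigma^2/G^2$. Hence there are at most $(GD/\sigma)^2$ updates.

Alternatively, let $x_k$ be the centroid of $K_k$, where $K_0=X$ and
$$K_{k+1}=\{z\in K_k:\ F(y_k)^T(z-x_k)\le0\}.$$
If any update occurs, then $\sigma\le GD$. By (2), every $K_k$ contains $\bar x+\frac{\sigma}{GD}(X-\bar x)$. Each cut multiplies the volume by at most $1-1/e$ (Grünbaum 1960). Hence there are at most $3n\log_+(GD/\sigma)$ updates. We use the variant with the smaller bound. □

*Remark 1* The method can be run on any game. If it exceeds its bound, no $z\in X$ satisfies all the inequalities $F(y_k)^T(y_k-z)\ge-\delta$. By the minimax theorem, there are convex weights $\lambda_k$ with $\sum_k\lambda_kF(y_k)^T(z-y_k)>\delta$ for all $z\in X$. This is the certificate that Anagnostides et al. (2025) call a strict expected VI solution. For $\varepsilon$-equilibria, its margin thus improves from order $\varepsilon^2$ to order $\varepsilon/\log(1/\varepsilon)$.

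The method does not need the full power of a query. In the next statement we count real arithmetic operations, and we set $L=0$ and $m=1$ where these constants are not defined.

**Proposition 3.3** *Let $X$ be a product of sets given by separation oracles. Suppose it contains a ball of radius $R_1$ and lies in a given ball of radius $R_2$, and that the $\theta_\nu$ and $F$ can be evaluated. Assume either that the players are convex, or that the game is in $\mathcal S$ or $\mathcal P_m$ and $\sigma$-optimal best responses are available. If ($\delta$-MVI) is solvable, an $(\omega(\delta+2\sigma)+\sigma)$-equilibrium can be found with a number of operations and oracle calls polynomial in $n$, $m$, $\log(R_2/R_1)$ and $\log_+((GD+LD^2)/\sigma)$.*

*Proof* For convex players, the ellipsoid method supplies $\sigma$-optimal best responses (Nemirovski and Yudin 1983). Let $\eta=\delta+2\sigma$. If none of these responses at $x$ gains more than $\omega(\eta)$, we stop. Otherwise let $y$ be one that does. With $g$ as in Proposition 3.1, we look for $t$ such that $tg(t)\ge\eta-\sigma$.

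In class $\mathcal P_m$, one of the Gauss nodes works. In the other classes, define $t_0$ as before with $\eta$ in place of $\delta$. Either $t_0$ works, or the proof of Proposition 3.1 shows that $\psi(t)=\theta_\nu(y_t)+\eta\log t$ satisfies $\psi(t_0)>\psi(1)$. Bisection then maintains an interval $[t_1,t_2]\subseteq[t_0,1]$ with $\psi(t_1)>\psi(t_2)$, on which the mean of $g$ exceeds $\eta/t_2$. Since $g$ is nonincreasing or $LD^2$-Lipschitz,
$$t_1g(t_1)\ge\eta-(\eta/t_0+LD^2)(t_2-t_1).$$
As $\eta/t_0\le GD+LD^2$, logarithmically many bisections suffice.

The point $y_t$ found in this way satisfies (2). Run the ellipsoid method with these cuts, using separation at infeasible centers. It never removes a point of $\bar x+\frac{\sigma}{GD}(X-\bar x)$, so it stops within $O(n^2\log(R_2GD/(R_1\sigma)))$ iterations when $\sigma\le GD/2$. For larger $\sigma$, every feasible point already has the required accuracy. □

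Our main result shows that no subexponential algorithm improves on Theorem 3.2 by any constant factor.

**Theorem 3.4** *Fix $\gamma\in(0,1)$ and one of the classes $\mathcal B$, $\mathcal S$, $\mathcal P_m$, with $G=D=L=1$. For every sufficiently small $\delta>0$, a randomized algorithm needs $e^{\Omega(n)}$ queries to find a $(1-\gamma)\omega(\delta)$-equilibrium of games in the class for which the origin solves ($\delta$-MVI). The implied constant is absolute.*

*The hard games have two players, a product set $X$, continuous objectives and an exact equilibrium. The players are convex, except in $\mathcal P_m$ with $m\ge2$. In $\mathcal S$ and $\mathcal P_m$, the operator $F$ is $1$-Lipschitz on the whole of $X$.*

We write $[a]=\min\{1,\max\{0,a\}\}$, and call $z$ a $\tau$-fixed point of $f$ if $\|f(z)-z\|\le\tau$. The first lemma is a Euclidean fixed-point lower bound of the type proved by Rubinstein (2016). We prove the form that we need.

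**Lemma 3.5** *Let $\tau=10^{-3}$ and let $B$ be the unit ball of $\mathbb R^d$. There is an absolute constant $\ell$ with the following property. For every $T$ there is a random $\ell$-Lipschitz map $f:B\to B$ such that any algorithm using $T$ evaluations of $f$ finds a $\tau$-fixed point with probability at most $6(T+1)^2e^{-\tau^2d/2}$.*

*Proof* *Step 1: a model map.* Let $M=2T+1$ and let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$. Let $e(\xi)$, $\xi\in[0,M]$, be the piecewise linear curve with $e(i)=e_i$. The vectors $p=\lambda e(\xi)$ with $\lambda\ge0$ form the cone $\mathcal C$ of nonnegative vectors supported on at most two consecutive indices.

The tail sums of $e(\xi)$ are $[\xi-i+1]$. Comparing them gives $\|e(\xi)-e(\tilde\xi)\|_1\ge\min\{1,|\xi-\tilde\xi|\}$. Therefore, for $\tilde p=\tilde\lambda e(\tilde\xi)$,
$$|\lambda-\tilde\lambda|\le\|p-\tilde p\|_1,\qquad\lambda\min\{1,|\xi-\tilde\xi|\}\le2\|p-\tilde p\|_1.\tag{3}$$

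Set $\alpha=[4\lambda-1]$ and $\mu=\max\{-2,\min\{2,8\lambda-6\}\}$, and let $\xi'$ be the projection of $\xi+\mu$ onto $[0,M]$. Define
$$\Psi(p)=\alpha\,e(\xi')+(1-\alpha)\big(1-[4\lambda][\xi-1]\big)e_0.$$
If both terms are nonzero, then $\frac14<\lambda<\frac12$ and $\xi<2$, so $\xi'=0$. Hence $\Psi(p)\in\mathcal C$, and
$$\|\Psi(p)\|_1=1-(1-\alpha)[4\lambda][\xi-1]\le1.$$
Each term of $\Psi$ that depends on $\xi$ is a bounded Lipschitz function of $(\lambda,\xi)$, multiplied by a Lipschitz function of $\lambda$ bounded by $\min\{1,4\lambda\}$. By (3), $\Psi$ is Lipschitz for $\|\cdot\|_1$ with an absolute constant.

We claim that
$$\|\Psi(p)-p\|_1\le0.01\quad\Longrightarrow\quad p_M\ge0.99.\tag{4}$$
Suppose first that $\lambda<\frac12$. Then $\|\Psi(p)\|_1<0.51$, which forces $\lambda>0.12$ and $\xi>1$. Also, $\Psi(p)$ is a multiple of $e(\tilde\xi)$ for some $\tilde\xi\le\max\{0,\xi-2\}<\xi-1$. Now (3) gives $\lambda\le0.02$, a contradiction. Thus $\lambda\ge\frac12$ and $\Psi(p)=e(\xi')$. By (3), $\lambda\ge0.99$ and $|\xi'-\xi|<0.03$. Since $\mu>1$, this requires $\xi'=M$, and (4) follows.

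*Step 2: embedding.* Given unit vectors $a_0,\dots,a_M\in\mathbb R^d$, define
$$p_i(z)=\max\Big\{0,\ a_i^Tz-\max\big\{\tau,\max_{|j-i|\ge2}a_j^Tz\big\}\Big\},\qquad f(z)=\sum_i\Psi_i(p(z))\,a_i.$$
Two nonconsecutive coordinates of $p(z)$ cannot both be positive, so $p(z)\in\mathcal C$. Each $p_i$ is 2-Lipschitz, so $\|p(z)-p(\tilde z)\|_1\le8\|z-\tilde z\|$. Hence $f$ maps $B$ to $B$ and has an absolute Lipschitz constant $\ell$.

Assume that $|a_i^Ta_j|\le\tau$ for $i\ne j$, and that $z$ is a $\tau$-fixed point. With $p'=\Psi(p(z))$, we have $|a_i^Tz-p_i'|\le2\tau$ for all $i$. Thus $|p_i(z)-p'_i|\le4\tau$ on the support of $p'$, and $p_i(z)\le\tau$ elsewhere. It follows that $\|p(z)-p'\|_1\le10\tau$, and (4) gives $a_M^Tz\ge0.99$.

*Step 3: queries.* Draw the $a_i$ independently and uniformly from the sphere. For such a vector $a$, every fixed $z\in B$ and every $\tau'>0$, the spherical cap bound (Ball 1997) gives
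$$\Pr(a^Tz>\tau')\le e^{-\tau'^2d/2}.\tag{5}$$
If $a_j^Tz\le\tau$ for all $j>k$, then $f(z)$ is determined by $z$ and $a_0,\dots,a_{k+2}$.

Fix the random bits of the algorithm. Denote its queries by $z_1,\dots,z_T$ and its output by $z_{T+1}$. Answer the $k$-th query as if $a_j^Tz_k=0$ for all $j>2k-2$. In this simulated run, $z_k$ is independent of those $a_j$. By (5) and a union bound, the following holds except with probability $6(T+1)^2e^{-\tau^2d/2}$: we have $a_j^Tz_k\le\tau$ for all $k\le T+1$ and $j>2k-2$, and $|a_i^Ta_j|\le\tau$ for all $i\ne j$. On this event the simulated run is the true one and $a_M^Tz_{T+1}\le\tau$. By Step 2, the output is not a $\tau$-fixed point. □

We now turn a fixed-point problem into a game. Each player chooses a scale and a direction. The directions are coupled by imitation, through terms that vanish at the player's origin and hence never violate the Minty inequality there. A separate incentive pushes the scales away from zero, and this incentive is the only source of violation. We switch off the first player's incentive before the second player's starts to contribute, which avoids the loss of a factor 2.

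Let $Z\subseteq B$ be compact and convex with $0$ in its interior. Let $f:Z\to Z$ be $\ell$-Lipschitz, with $\ell\ge1$, and let $\tau,\gamma\in(0,1)$. The two players choose $(t,u)$ and $(s,v)$, respectively, in the convex set
$$K=\{(t,u):\ 0\le t\le1,\ u\in tZ\}.$$
For a small parameter $b>0$, put
$$\Lambda=\log(1/b),\qquad r=(8b\Lambda/\tau^2)^{1/\kappa},\qquad\rho=4r/\gamma.$$
The remaining data depend on the class, with $C=0$ for $s=0$ in class $\mathcal S$.

| Class | $\kappa$ | $\beta$ | $h(t)$ | $C(t,u;s,w)$ |
|---|---|---|---|---|
| $\mathcal B$ | 1 | $1/r$ | $-\log(\rho+t)$ | $\lVert u-tw\rVert$ |
| $\mathcal S$ | 2 | $1$ | $-\log(\rho+t)$ | $s\lVert u-tw\rVert^2/(s+t)$ |
| $\mathcal P_m$ | 3 | $1$ | $\int_0^t(P_m(\xi)^2-1)\,d\xi/\xi$ | $s\lVert u-tw\rVert^2$ |

With $z_1=u/\max\{t,r\}\in Z$ and $z_2=v/\max\{s,r\}\in Z$, the objectives are
$$\begin{aligned}\theta_1&=b\,[2-s/r]\,h(t)+C(t,u;s,f(z_2)),\\ \theta_2&=b\,h(s)+\beta\max\{0,2r-t\}\,s+C(s,v;t,z_1).\end{aligned}\tag{6}$$
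In class $\mathcal B$, we select the zero subgradient of the norm at the origin.

Since $|P_m|\le1$ on $[0,1]$, the function $h$ is nonincreasing in all cases, and $th'(t)\ge-1$. For small $b$ we also have $\rho\le1$ and
$$h(0)-h(1)\le\Lambda,\qquad th'(t)\ge-\gamma/2\quad\text{for }t\in[0,2r].\tag{7}$$
Let $\Delta=h(2r)-h(1)\le\Lambda$. By direct computation and by (1), as $b\to0$,
$$\Delta=\Lambda/\kappa-O\big(\log(\Lambda/(\gamma\tau))\big)\ \text{ in }\mathcal B\text{ and }\mathcal S,\qquad\Delta\to2H_m\ \text{ in }\mathcal P_m.\tag{8}$$

**Lemma 3.6** *For small $b$, the game (6) has the following properties.*

*(i) For all $x$, $F_\nu(x)^Tx^\nu\ge-b$ for $\nu=1,2$, and $F(x)^Tx\ge-(1+\gamma/2)b$.*

*(ii) At every $\varepsilon$-equilibrium with $\varepsilon<b\Delta$, the point $z_2$ is a $\tau$-fixed point of $f$.*

*(iii) The objectives are continuous and an exact equilibrium exists. The players are convex, except in $\mathcal P_m$ with $m\ge2$. The operator $F$ is bounded by an absolute constant, and is $O(\ell)$-Lipschitz on $K\times K$ in $\mathcal S$ and $\mathcal P_m$.*

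*(iv) A query can be answered with one evaluation of $f$.*

*Proof* *(i)* The terms of (6) that do not contain $h$ are convex and nonnegative in the player's own variables, and vanish at that player's origin. Their contribution to $F_\nu(x)^Tx^\nu$ is therefore nonnegative. The other terms contribute $b[2-s/r]\,th'(t)\ge-b$ and $b\,sh'(s)\ge-b$. If $s\ge2r$, the first is zero. If $s\le2r$, the second is at least $-\gamma b/2$ by (7).

*(ii)* We first rule out small scales. Note that a player can make the term $C$ vanish at any scale.

- If $s<r$ and $t\le2r$, player 1 moves to $(1,f(z_2))$ and gains at least $b(h(t)-h(1))\ge b\Delta$.
- If $s<r$ and $t>2r$, player 2 moves to $(1,z_1)$ and gains at least $b(h(s)-h(1))\ge b\Delta$.
- If $s\ge r$ and $t<r$, player 2 moves to the origin and gains at least $\beta r^2-b\Lambda\ge r^\kappa-b\Lambda\ge b\Delta$.

Hence $s,t\ge r$, so that $u=tz_1$ and $v=sz_2$. In each class, $C(t,u;s,w)\ge\frac12r^\kappa\|z_1-w\|^2$ for $w\in Z$. Player 1 can remove this term by replacing $u$ with $tf(z_2)$. Therefore
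$$\|z_1-f(z_2)\|^2<2b\Lambda/r^\kappa=\tau^2/4.$$
The same argument for player 2 gives $\|z_2-z_1\|<\tau/2$, and the claim follows.

*(iii)* Continuity is clear. If $z$ is a fixed point of $f$, the profile in which both players choose $(1,z)$ is an equilibrium. The function $C$ is convex in $(t,u)$; in class $\mathcal S$ it is a quadratic-over-linear function. The function $h$ is convex, except possibly in $\mathcal P_m$ with $m\ge2$. Boundedness of $F$ follows from $\rho\ge r\ge b$, $\beta r\le1$ and $\|u-tw\|\le2t$.

Consider now $\mathcal S$ and $\mathcal P_m$. The parts of $F$ containing $h$ have Lipschitz constant $O(b|h''|+b|h'|/r)$. This is $O(1)$, because $\rho^2\ge r^2\ge b$ in $\mathcal S$ and $b/r\to0$ in $\mathcal P_m$. The function $\max\{0,2r-t\}$ is 1-Lipschitz.

It remains to treat $C$. With $w=f(z_2)$, let $E=(u-tw)/(s+t)$ in $\mathcal S$ and $E=u-tw$ in $\mathcal P_m$. Then $\nabla_uC=2sE$, and $\partial_tC$ equals $-2sE^Tw-s\|E\|^2$ or $-2sE^Tw$, respectively. For $s>0$, both $w$ and $E$ are bounded and have local Lipschitz constant $O(\ell/s)$. Hence $\nabla_{(t,u)}C$ is $O(\ell)$-Lipschitz on the convex set where $s>0$, and it extends continuously by zero to $s=0$. The argument for player 2 is the same.

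*(iv)* The slice of player 1 depends on $f$ only through $f(z_2)$, and that of player 2 does not depend on $f$. □

*Proof of Theorem 3.4* Take $Z=B$, and $f$, $\ell$, $\tau$ from Lemma 3.5. The game has dimension $2d+2$; other dimensions are reached by adding dummy variables. Shrink the variables by a factor 3 and divide the objectives by a large absolute constant $A$. Then the diameter, the bound on $F$ and, where required, its Lipschitz constant are at most one.

Given $\delta$, choose $b$ so that $\delta=(1+\gamma/2)b/A$. By Lemma 3.6(i), the origin solves ($\delta$-MVI). By (8), $\delta\Delta/\omega(\delta)\to1$ as $\delta\to0$. Thus, for small $\delta$ and independently of $d$,
$$(1-\gamma)\omega(\delta)<\frac{\delta\Delta}{1+\gamma/2}=\frac{b\Delta}{A}.$$
By Lemma 3.6(ii) and (iv), an algorithm that finds a $(1-\gamma)\omega(\delta)$-equilibrium with $T$ queries finds a $\tau$-fixed point with $T$ evaluations. Lemma 3.5 then gives $12(T+1)^2\ge e^{\tau^2d/2}$. □

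*Remark 2* The same reduction gives computational hardness. Finding a $\tau$-fixed point of an $\ell$-Lipschitz self-map of a cube, given by a circuit, is PPAD-hard (Papadimitriou 1994). Take that cube, rescaled, as $Z$, and let $A=O(\ell)$. Choose $\log(1/b)$ to be a large multiple of $\log(2\ell/\tau)$, and round $r$ up to a power of two. The estimates above remain valid. Hence finding $(1-\gamma)\omega(\delta)$-equilibria is PPAD-hard, with $\delta$ encoded in binary and objectives computable to any precision in polynomial time.

*Remark 3* Solving the VI first cannot lead to these thresholds. On $B$, take $f$ from Lemma 3.5 and $F(x)=x-rf(P_B(x/r))$, with $0<r\le1/4$. This operator is $(1+\ell)$-Lipschitz, and the origin solves ($\delta$-MVI) for $\delta=r^2/4$. Suppose that $F(x)^T(y-x)\ge-\tau\sqrt\delta$ for all $y\in B$. Taking $y=0$ gives $\|x\|\le1/2$, and then $\|F(x)\|\le\tau r$. So $P_B(x/r)$ is a $\tau$-fixed point. For general Lipschitz operators, solving the VI up to a small multiple of $\sqrt\delta$ therefore takes exponentially many evaluations.

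We finally return to the exact case. For the lower bound, we cancel the violation in (6) by means of a second problem, whose solution is hidden behind a long chain of directions.

*Proof of Theorem 2.2* *(i)* Apply Theorem 3.2 in class $\mathcal B$, with $\delta=0$ and $\sigma=\varepsilon/(3+3\log(GD/\varepsilon))$. Then $\omega(\sigma)\le\varepsilon$.

*(ii)* Take the game (6) in class $\mathcal B$, with $\gamma=1/2$, $f$ from Lemma 3.5 and $d\ge b^{-5}$. Let $J=\lfloor1/(50b^2)\rfloor$, and let $c_1,\dots,c_J$ be further independent uniform unit vectors of $\mathbb R^d$. Give player $\nu$ an additional variable $q^\nu\in B$, and define
$$\pi_k(q)=\prod_{j<k}\big[c_j^Tq/b-1\big],\qquad R(q;q')=\max_{1\le k\le J}\ \pi_k(q')\max\{0,\,4b-c_k^Tq\}.$$
The new objectives are
$$\tilde\theta_\nu=\big(1-\pi_{J+1}(q^{-\nu})\big)\theta_\nu+R(q^\nu;q^{-\nu}),\qquad\nu=1,2.$$
They are continuous, and convex in each player's variables. As subgradient of $R$ we take zero if $R=0$, and otherwise the one given by the smallest maximizing index. The resulting operator is bounded by an absolute constant.

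By (5), $|c_j^Tc_k|\le b^2$ for all $j\ne k$ with probability $1-o(1)$ as $b\to0$. We show that (MVI) is solvable on this event. The vector $\bar q=5b\sum_kc_k$ belongs to $B$ and satisfies $c_k^T\bar q\ge4b$ for all $k$, so $R(\bar q;\cdot)=0$. Let both players choose the origin in the old variables and $\bar q$ in the new ones. By convexity and Lemma 3.6(i), the left-hand side of the Minty inequality is at least
$$R(q^1;q^2)+R(q^2;q^1)-b\big(2-\pi_{J+1}(q^1)-\pi_{J+1}(q^2)\big).$$
If $c_k^Tq^\nu\ge2b$ for all $k$ and $\nu$, the last term vanishes. Otherwise, let $k$ be the first index at which this fails for some $\nu$. Then $\pi_k(q^1)=\pi_k(q^2)=1$, so one of the first two terms exceeds $2b$. In both cases the expression is nonnegative.

Now consider an algorithm that makes $T<J$ queries, and regard its output as query $T+1$. Answer the $k$-th query as if $\pi_j(q^1)=\pi_j(q^2)=0$ for all $j>k$. This answer depends only on $c_1,\dots,c_k$ and on one value of $f$. In the simulated run, the $k$-th query is thus independent of $c_k$. By (5), except with probability $2Je^{-b^2d/2}$, it satisfies $c_k^Tq^\nu\le b$ for both players and every $k\le T+1$.

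On this event all the answers are correct, and $\pi_{J+1}(q^1)=\pi_{J+1}(q^2)=0$ at the output. Deviations in the old variables then have the same gains as in (6). By Lemma 3.6(ii), the output can be a $(b\Delta/2)$-equilibrium only if it yields a $\tau$-fixed point. By Lemma 3.5, applied to the simulated run, this has probability at most $6J^2e^{-\tau^2d/2}$. The overall probability of success is therefore $o(1)$.

After rescaling by absolute constants to obtain $G=D=1$, the accuracy is $\varepsilon=\Theta(b\log(1/b))$ by (8). Hence $J=\Omega(\varepsilon^{-2}\log^2(1/\varepsilon))$. The dimension is $4d+2$, and $d\ge b^{-5}$ is compatible with every $n\ge\varepsilon^{-6}$ for small $\varepsilon$. □

## 4 Conclusions

In each of the three classes considered, the error with which an inexact Minty solution is an equilibrium is also, to leading order, the best error attainable with polynomially many queries. That error can be reached without finding the Minty solution. Improving it by a fixed factor takes exponentially many queries, even when the Minty solution is known. For smooth games the threshold is $\frac12\delta\log(1/\delta)$, well below the order $\sqrt\delta$ obtained through the VI.

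Some questions remain open. For nonconvex players, polynomial running time relies on a best-response oracle. For polynomial objectives of degree four or more, our hard games are not required to have convex players, and convexity might lower the threshold. Shared convex constraints are covered by Theorem 3.2, but player-specific coupled constraints, which lead to quasi-variational inequalities, are not.
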